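\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\rGS}{\rho^2_{\mathcal{GS}}}
\newcommand{\RGM}{R^2_{\mathcal{GM}}}

\begin{document}

\title{Moment formulas for recovering generalized Pearson correlation squares from unlabeled mixtures of noisy lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two variables follow different linear relationships in different classes, the average within-class squared correlation measures the strength of their dependence. Its definition uses the class labels, which are often missing. We show that they can be dispensed with. We consider mixtures of $K$ lines observed with independent errors in both coordinates. Each class has its own signal distribution and its own two noise distributions, all unknown. We prove that, off the zero set of one polynomial, the average within-class squared correlation is a rational function of the unlabeled moments of order at most $8K$. The same moments determine the lines, the class proportions and the noise variances. Moments of order $5K-7$ do not suffice, so linear growth in $K$ is optimal. The formula yields a root-$n$, asymptotically normal estimator, a consistent choice of $K$, and confidence sets whose validity does not depend on the polynomial being nonzero. Some exclusion is necessary: when two crossing lines share the same Gaussian noise, no estimator attains any polynomial rate.
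\end{abstract}

\section{Introduction}

Two genes may be positively related in one tissue and negatively related in another. Pooling the tissues can then bring their Pearson correlation close to zero. For such data, Li, Tong and Bickel (2018) introduced the generalized Pearson correlation square
\begin{equation}\label{eq:target}
\rGS=\sum_{k=1}^K \Pr(Z=k)\,\mathrm{corr}^2(X,Y\mid Z=k),
\end{equation}
where $Z$ records the class of an observation. They estimated it when $Z$ is observed. For hidden $Z$ they clustered the observations around $K$ lines, and they pointed out that the resulting statistic estimates a different parameter. To estimate $\rGS$ itself without labels, they suggested assuming a specific mixture model and fitting it by maximum likelihood. This leaves a choice between estimating the quantity of scientific interest and avoiding parametric assumptions. The purpose of this paper is to do both.

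Some structure is needed, since otherwise $Z$ could be any random variable. We assume that within each class a latent signal moves along a line and is observed with independent errors in the two coordinates. This is the classical errors-in-variables model, and it treats $X$ and $Y$ alike. For one class, Geary (1942) expressed the slope as a ratio of cumulants, Reiers{\o}l (1950) characterized identifiability, and Bickel and Ritov (1987) studied efficient estimation.

For several classes, earlier work falls into three groups. The first restricts the noise. Chakraborty and Nguyen (2026), the closest work that we know, identify mixtures of nonparametric signals on affine subspaces when the noise belongs to a parametric family. They obtain rates after also parametrizing the signals. Gassiat, Le Corff and Leh\'ericy (2022) allow unknown noise, but it is common to all observations, and the signal must have tails lighter than Gaussian. The second group studies nonparametric mixtures of regressions (Hunter and Young, 2012; Kitamura and Laage, 2018). There one variable is an error-free predictor. The third group assumes independent coordinates within each class. This requires at least three observed variables (Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009) and excludes within-class correlation. Zhu and Hunter (2019) restored correlation through class-specific linear maps, but left identifiability open. None of these results provides inference for (\ref{eq:target}) when the signal and noise distributions are unknown and vary between classes.

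We answer four questions about that problem.
\begin{itemize}
\item Do finitely many unlabeled moments determine $\rGS$, although there are $3K$ unknown distributions? They do. Outside an algebraic set, $\rGS$ is a rational function of the moments of order at most $8K$ (Theorem~\ref{thm:formula}). This extends the formula for the squared Pearson correlation to hidden classes.
\item How many moments are needed? The smallest sufficient order lies between $5K-6$ and $8K$ (Theorems~\ref{thm:formula} and~\ref{thm:lower}).
\item Do the missing labels slow the rate of estimation? Outside the algebraic set they do not. Least squares on the moments is root-$n$ consistent and asymptotically normal (Theorem~\ref{thm:clt}).
\item Can the algebraic set be ignored? It cannot. In particular, a noise distribution shared by the classes makes the problem harder, to the point of ruling out every polynomial rate (Proposition~\ref{prop:slow}).
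\end{itemize}

Recovering mixtures from moments goes back to Pearson (1894). For Gaussian components, see Moitra and Valiant (2010) and Am\'endola, Ranestad and Sturmfels (2018). In our model every further order of moments brings $3K$ new unknowns. Our proof borrows two ideas from algebraic geometry. One is to establish uniqueness by comparing tangent spaces, as Chiantini and Ottaviani (2012) do for tensors. The other is that disjoint lines leave an extra condition at the crossing point when they are moved together (Hartshorne and Hirschowitz, 1982). The new step is to show that differences between the class covariances have this same effect on a plane arrangement of $3K$ lines, and that the resulting conditions account exactly for the dimension of the tangent space.

Section~\ref{sec:sample} defines the model and the sample-level measure. Section~\ref{sec:pop} states the moment formula and the asymptotic theory. Section~\ref{sec:irregular} examines mixtures that the formula excludes, and Section~\ref{sec:disc} discusses open problems. The theorems are proved in the Supplementary Material, which follows the main text.

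\section{Mixtures of noisy lines and a sample-level measure}\label{sec:sample}

\subsection{The model and its line-membership specified parameter}

\begin{definition}\label{def:model}
The pair $(X,Y)$ is a \emph{mixture of $K$ noisy lines} if there is a label $Z\in\{1,\dots,K\}$ with $\Pr(Z=k)=p_k>0$ such that, given $Z=k$,
\[
X=\mu_k+S_k+U_k,\qquad Y=\nu_k+b_kS_k+V_k .
\]
Here $b_k\ne0$. The signal $S_k$ and the noise variables $U_k,V_k$ are independent and centered, with variances $v_k>0$, $\alpha_k\ge0$ and $\gamma_k\ge0$. In the \emph{distribution-free model} their distributions are otherwise unrestricted. In the \emph{Gaussian-noise model}, $U_k$ and $V_k$ are Gaussian with unknown variances.
\end{definition}

Interchanging $X$ and $Y$ replaces $S_k$ by $b_kS_k$ and $b_k$ by $1/b_k$, so both models are symmetric in the two variables. Unless stated otherwise, every result applies to either model.

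Put $N=8K$, and assume that moments of order $N$ exist. Let $\theta$ list $p_1,\dots,p_{K-1}$, all $b_k,\mu_k,\nu_k$, and the cumulants of orders $2,\dots,N$ of all $S_k,U_k,V_k$. In the Gaussian-noise model the noise cumulants above order two are zero and are omitted. Let $\Theta$ be the space of all real vectors of this form, with no sign constraints, and put $p_K=1-\sum_{k<K}p_k$. The target (\ref{eq:target}) is
\[
\rGS=\psi(\theta)=\sum_{k=1}^Kp_k\,\frac{b_k^2v_k^2}{(v_k+\alpha_k)(b_k^2v_k+\gamma_k)} .
\]

Write $\kappa_k^S(z)=\sum_{j=2}^N\kappa^S_{k,j}z^j/j!$ for the cumulant polynomial of $S_k$, and define $\kappa_k^U$ and $\kappa_k^V$ in the same way. Set
\begin{equation}\label{eq:F}
F_k(s,t)=\exp\{\mu_ks+\nu_kt+\kappa_k^S(s+b_kt)+\kappa_k^U(s)+\kappa_k^V(t)\},\qquad M_\theta=\sum_{k=1}^Kp_kF_k .
\end{equation}
Then $\E(X^iY^j)=\partial_s^i\partial_t^jM_\theta(0,0)$ for $i+j\le N$. We collect these derivatives, for $1\le i+j\le N$, in a vector $m(\theta)\in\R^D$, where $D=\binom{N+2}{2}-1$. The map $m$ is polynomial.

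\subsection{Estimation without line memberships}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Let $\widehat m$ and $\widehat\Gamma$ be the sample mean and the sample covariance matrix of the monomials $(X^iY^j)_{1\le i+j\le N}$.

\begin{definition}\label{def:stat}
Let $\widehat\theta\in\Theta$ be any measurable choice satisfying
\[
\|\widehat m-m(\widehat\theta)\|^2\le\inf_{\theta'\in\Theta}\|\widehat m-m(\theta')\|^2+n^{-2}.
\]
The \emph{moment-based generalized Pearson correlation square} $\RGM$ is $\psi(\widehat\theta)$ truncated to $[0,1]$. It is set to zero if a denominator in $\psi$ vanishes.
\end{definition}

Let $J(\theta)$ be the Jacobian of $m$, and let $J^+$ denote the Moore--Penrose inverse. Define
\[
g(\theta)=\{J(\theta)^+\}\tran\nabla\psi(\theta),\qquad \widehat\tau^2=g(\widehat\theta)\tran\,\widehat\Gamma\,g(\widehat\theta).
\]
The pseudo-inverse is needed because, for $K\ge2$, the noise cumulants of the highest orders are not determined by $m(\theta)$. We also consider the confidence set
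\[
\mathcal C_n=\left\{\psi(\theta'):\ \theta'\in\Theta,\ \ n\{\widehat m-m(\theta')\}\tran\widehat\Gamma^{-1}\{\widehat m-m(\theta')\}\le\chi^2_{D,0.95}\right\},
\]
where $\theta'$ ranges over the points at which $\psi$ is defined.

\subsection{Choosing the number of lines}

Suppose that an upper bound $K_{\max}$ on $K$ is available. For each $K'\le K_{\max}$, fit $K'$ lines by least squares to the sample moments of order at most $8K_{\max}$, using cumulants up to that order. Let $\widehat K$ be the smallest $K'$ for which the infimum of the residual norm is at most $n^{-1/3}$, and let $\widehat K=K_{\max}$ if there is none. Definition~\ref{def:stat} is then applied with $K=\widehat K$.

\section{The population-level moment formula and asymptotics}\label{sec:pop}

\subsection{The moment formula}

The following theorem is our main result.

\begin{theorem}\label{thm:formula}
Let $K\ge1$ and $N=8K$. There are real polynomials $A_K$ and $H_K$ on $\R^D$, depending only on $K$ and the model, with the following properties.
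\begin{enumerate}
\item[(i)] The polynomial $\theta\mapsto H_K(m(\theta))$ is not identically zero.
\item[(ii)] At every $\theta\in\Theta$ with $H_K(m(\theta))\ne0$, the slopes are distinct, $\psi(\theta)$ is defined, and
\[
\psi(\theta)=\frac{A_K(m(\theta))}{H_K(m(\theta))}.
\]
\item[(iii)] If $H_K(m(\theta))\neq0$ and $m(\theta')=m(\theta)$ for some $\theta'\in\Theta$, then, after relabeling, $\theta'$ and $\theta$ have the same weights, slopes and means, and the same signal and noise cumulants up to order $2K$. Near $m(\theta)$, these quantities are analytic functions of the moments.
\item[(iv)] $H_K$ vanishes at the moments of every mixture of fewer than $K$ noisy lines.
\end{enumerate}
\end{theorem}

We call a mixture \emph{regular} if its moments satisfy $H_K\ne0$.

\begin{remark}\label{rem:scope}
Three comments on the scope of the theorem.
\begin{enumerate}
\item Regularity is a property of the observable distribution. In (iii), no condition is imposed on the competing parameter $\theta'$. The classes may overlap, and the lines may cross within the bulk of the data.
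\item By (i), the irregular parameters form a closed set of Lebesgue measure zero. The parameters of mixtures whose signals and noises have densities form a nonempty open set. Indeed, multiplying a density by $1+\sum_jc_jh_j$, with bounded functions $h_j$ dual to the monomials $1,x,\dots,x^N$, realizes every nearby moment vector. Hence each such mixture is a total variation limit of regular ones.
\item For $K=1$, a formula for the slope of the kind given by (iii) is Geary's ratio of the central moments $\E\{(X-\mu_1)(Y-\nu_1)^2\}$ and $\E\{(X-\mu_1)^2(Y-\nu_1)\}$. Regularity generalizes the requirement that its denominator be nonzero.
\end{enumerate}
\end{remark}

The order $8K$ can be improved by at most a constant factor.

\begin{theorem}\label{thm:lower}
In the distribution-free model, let $K\ge2$ and $N=5K-7$. Consider a mixture of $K$ noisy lines whose signals and noises have densities, and whose parameter lies outside the zero set of a certain nonzero polynomial. Then there are mixtures of $K$ noisy lines, with arbitrarily close parameters, that have the same moments up to order $N$ and a different value of $\rGS$.
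\end{theorem}

\subsection{Asymptotic distribution of $\RGM$}

We return to $N=8K$. Let $\Gamma$ be the covariance matrix of the monomials $(X^iY^j)_{1\le i+j\le N}$.

\begin{theorem}\label{thm:clt}
Let $(X,Y)$ be a regular mixture of $K$ noisy lines with parameter $\theta$. Suppose that $\E\|(X,Y)\|^{16K}<\infty$ and $\rGS<1$. Then
\[
\sqrt n\,(\RGM-\rGS)\longrightarrow\mathcal N(0,\tau^2)\ \text{ in distribution},\qquad \tau^2=g(\theta)\tran\Gamma g(\theta),
\]
and $\widehat\tau^2\to\tau^2$ in probability. If $(X,Y)$ has a density, then $\tau>0$. The fitted weights, slopes, means and variances, with the classes ordered by slope, are also jointly asymptotically normal at rate $\sqrt n$.

Moreover, for all $\delta,C>0$ there is a constant $C'$ such that $\E(\RGM-\rGS)^2\le C'/n$ for every $n$ and every mixture with $|H_K(m(\theta))|\ge\delta$ and $\E\|(X,Y)\|^{16K}\le C$.
\end{theorem}

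Computing $\RGM$ does not require knowing $A_K$ or $H_K$. Neither does inference.

\begin{corollary}\label{cor:inference}
Let $(X,Y)$ be a mixture of $K$ noisy lines.
\begin{enumerate}
\item[(i)] Suppose that $(X,Y)$ has a density and finite moments of order $16K$. Then $\liminf_n\Pr(\rGS\in\mathcal C_n)\ge0.95$, whether or not the mixture is regular. If it is regular, then $\mathcal C_n$ has diameter $O_P(n^{-1/2})$.
\item[(ii)] If the mixture is regular, $K\le K_{\max}$, and moments of order $16K_{\max}$ are finite, then $\Pr(\widehat K=K)\to1$. The limit laws in Theorem~\ref{thm:clt} then remain valid when $K$ is replaced by $\widehat K$.
\end{enumerate}
\end{corollary}

\section{Irregular mixtures}\label{sec:irregular}

For a single line, a non-Gaussian signal is enough for identification. Our first example shows that this is false for mixtures, so Theorem~\ref{thm:formula} must have exceptions.

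\begin{example}
For $b>1$, let $P_b$ be the measure with density $e^{x-y}$ on the cone spanned by $(1,b)$ and $(-1,0)$. Let $Q_b$ be the measure with the same density on the cone spanned by $(1,b)$ and $(0,1)$. After normalization, they are the distributions of $(S-U,\,bS)$ and $(S,\,bS+U)$, where $S$ and $U$ are independent exponential variables with rates $b-1$ and $1$. Their masses are $b/(b-1)$ and $1/(b-1)$. Their squared correlations are $1/\{1+(b-1)^2\}$ and $b^2/\{b^2+(b-1)^2\}$.

The two cones differ by the second quadrant, so $P_b-Q_b$ does not depend on $b$. Therefore
\[
\tfrac25(P_2+Q_3)=\tfrac25(Q_2+P_3).
\]
Each side is a mixture of two noisy lines with slopes $2$ and $3$. On the left $\rGS=7/13$, and on the right $\rGS=11/25$.
\end{example}

Even when $\rGS$ is identified, its estimation can be very slow. Let $\mathcal Q$ consist of the mixtures with $K=2$, slopes $1$ and $-1$, zero means, weights at least $1/4$, standard Gaussian noise, and signal densities that are supported on $[-3,3]$ and bounded by $1$. On $\mathcal Q$ the parameter is identified: deconvolution recovers the noiseless distribution, which puts no mass at the crossing point.

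\begin{proposition}\label{prop:slow}
For every $a>0$,
\[
n^a\inf_{\widehat\rho^2}\ \sup_{\mathcal Q}\ \E(\widehat\rho^2-\rGS)^2\longrightarrow\infty,
\]
where the infimum is over all estimators based on $n$ unlabeled observations.
\end{proposition}

With common noise, signal mass near the crossing can be moved from one line to the other almost without trace. When the noise variances differ between the classes, such a transfer changes the shape of the noise around that mass. This is why Theorem~\ref{thm:clt} gives the rate $\sqrt n$ for almost every parameter of the Gaussian-noise model, although there the variances are unknown.

\section{Discussions}\label{sec:disc}

For regular mixtures of noisy lines, the label-specified generalized Pearson correlation square can be estimated at the parametric rate without labels and without parametric distributions. The result has three main limitations.

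First, the polynomials $A_K$ and $H_K$ are shown to exist but are not written down, and we do not decide whether any particular named distribution is regular. For instance, we have not shown that mixtures with Gaussian noise are regular in the distribution-free model, which is why the Gaussian-noise model is treated separately. Parallel lines are always excluded. Corollary~\ref{cor:inference}(i) protects coverage in all these cases.

Second, the theory concerns rates. High-order sample moments are noisy, the least squares problem is not convex, and we make no claim about computing time or performance in small samples. An efficient version of the estimator would be valuable.

Third, there is a gap between $5K$ and $8K$. The dimension count in Lemma~\ref{lem:rank} suggests, but does not prove, that the threshold in the distribution-free model is near $(3+\sqrt7)K$.

\bigskip
\begin{center}{\Large Supplementary Material}\end{center}
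\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{The tangent space of the model}

In this subsection and the next, the parameters are complex and $F_k$ is a formal power series. A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial. For a series $G$, let $[G]_q$ be its truncation to total degree at most $q$. The \emph{lowest form} of $G\neq0$ is its nonzero homogeneous part of least degree, and that degree is the \emph{order} of $G$.

Put $\ell_k=s+b_kt$ and
\[
T=T(\theta)=\sum_{k=1}^KF_k\cdot\Big\{\C[[s]]+\C[[t]]+\C[[\ell_k]]+\C\,t\,(\kappa_k^S)'(\ell_k)\Big\}.
\]
By (\ref{eq:F}), every partial derivative of $M_\theta$ with respect to a parameter belongs to $T$. The space $T$ does not depend on the weights. Define
\[
d(q)=3Kq-K^2+2K .
\]

\begin{lemma}\label{lem:rank}
Let $N\ge3$ and $q\le N$. In either model, the following hold for generic $\theta$.
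\begin{enumerate}
\item[(a)] If $q\ge6K-2$, then $\dim[T]_q\ge d(q)$.
\item[(b)] If $q\le5K-2$, then $[T]_q$ contains every polynomial of degree at most $q$.
\item[(c)] If $q\ge2K$, then the polynomials $[F_k\ell_k^j]_q$, for $1\le k\le K$ and $0\le j\le q$, are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Each statement is a lower bound on the rank of a finite matrix whose entries are polynomials in $\theta$. It therefore suffices to prove it along one curve $\theta(\epsilon)$, over the field $\C((\epsilon))$.

\emph{Step 1: duality.} Pair a polynomial $\phi(x,y)$ with a series $G(s,t)$ by
\[
\langle\phi,G\rangle=\{G(\partial_x,\partial_y)\phi\}(0,0).
\]
This is a perfect pairing in degrees at most $q$. Let $z_k=(\mu_k,\nu_k)$, and put
\[
\phi_k=\exp\{\kappa_k^S(\partial_x+b_k\partial_y)+\kappa_k^U(\partial_x)+\kappa_k^V(\partial_y)\}\phi .
\]
Taylor's formula gives $\langle\phi,F_kG\rangle=\{G(\partial_x,\partial_y)\phi_k\}(z_k)$. Hence $\phi$ annihilates $F_k\C[[\ell_k]]$ exactly when $\phi_k$ vanishes on the line through $z_k$ with slope $b_k$. In the same way, $F_k\C[[s]]$ and $F_k\C[[t]]$ correspond to the horizontal and vertical lines through $z_k$. We call these the three \emph{lines of class $k$}, and we call $z_k$ their \emph{center}.

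\emph{Step 2: the curve.} Fix distinct nonzero slopes. Choose the centers so that the $3K$ lines are distinct, no center lies on a line of another class, and no three lines meet except at a center. This is possible because the lines of each class can be translated independently of the others. A \emph{node} is an intersection of two lines from different classes. Among the nine pairs of lines from two given classes, two pairs are parallel. Thus there are $7\binom K2$ nodes.

Take
\[
\kappa_k^S(z)=\tfrac12\epsilon v_kz^2+\epsilon^2z^3,\qquad
\kappa_k^U(z)=\tfrac12\epsilon\alpha_kz^2,\qquad
\kappa_k^V(z)=\tfrac12\epsilon\gamma_kz^2 .
\]
This curve lies in both models. The covariance matrix of class $k$ is $\epsilon\Sigma_k$, where
\[
\Sigma_k=\begin{pmatrix}v_k+\alpha_k&b_kv_k\\ b_kv_k&b_k^2v_k+\gamma_k\end{pmatrix}.
\]
Since $b_k\ne0$, the matrix $\Sigma_k$ can be any symmetric matrix. We choose these matrices so that, at each node,
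\begin{equation}\label{eq:omega}
u\tran(\Sigma_k-\Sigma_j)u'\ne0,
\end{equation}
where $k,j$ are the two classes and $u,u'$ are normal vectors of the two lines. Only finitely many hyperplanes have to be avoided.

\emph{Step 3: the limit of the annihilator.} Consider the annihilator of $[T]_q$ over $\C((\epsilon))$. Its elements with coefficients in $\C[[\epsilon]]$ form a submodule with torsion-free quotient, hence a direct summand. So the annihilator has a basis of elements
\[
\phi=\phi^0+\epsilon\phi^1+\cdots
\]
whose constant terms $\phi^0$ are linearly independent over $\C$. We show that each $\phi^0$ equals $\Pi P$, where $\Pi$ is the product of the $3K$ affine functions defining the lines, and $P$ vanishes at all nodes and centers.

We have
\[
\phi_k=\phi^0+\epsilon\big\{\phi^1+\tfrac12\mathrm{tr}(\Sigma_k\nabla^2\phi^0)\big\}+O(\epsilon^2),
\]
and $\phi_k$ vanishes on the lines of class $k$. The constant term shows that $\phi^0$ vanishes on all $3K$ lines, so $\phi^0=\Pi P$.

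At a node $z$ of classes $k$ and $j$, both $\phi_k$ and $\phi_j$ vanish. Subtracting their coefficients of $\epsilon$ eliminates $\phi^1$ and gives
\[
\mathrm{tr}\{(\Sigma_k-\Sigma_j)\nabla^2\phi^0(z)\}=0 .
\]
Exactly two factors of $\Pi$ vanish at $z$. Hence $\nabla^2\phi^0(z)=cP(z)(uu'^{\mathsf T}+u'u\tran)$ for some $c\ne0$. By (\ref{eq:omega}), $P(z)=0$.

For the centers, note that $t(\kappa_k^S)'(\ell_k)=\epsilon v_kt\ell_k+3\epsilon^2t\ell_k^2$, and that $t\ell_k$ is a linear combination of $s^2$, $t^2$ and $\ell_k^2$. Therefore $F_kt\ell_k^2\in T$, and so
\[
\partial_y(\partial_x+b_k\partial_y)^2\phi^0(z_k)=0 .
\]
In coordinates centered at $z_k$, we have $\phi^0=cP(z_k)\,xy(y-b_kx)$ plus terms of higher degree, with $c\ne0$. The displayed derivative equals $2b_kcP(z_k)$. Hence $P(z_k)=0$.

\emph{Step 4: counting.} For $q\ge h$, the multiples of a polynomial of degree $h$ have codimension $h(q+1)-\binom h2$ among the polynomials of degree at most $q$.

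For any node or center $z$, take the product of the affine functions of the lines that miss $z$. It has degree at most $3K-2$, is nonzero at $z$, and vanishes at every other node and center. Thus these points impose independent conditions on $P$ when $q-3K\ge3K-2$. In that case
\[
\dim[T]_q\ \ge\ 3K(q+1)-\binom{3K}2+7\binom K2+K=d(q),
\]
which proves (a).

Each horizontal or vertical line contains $2K-2$ nodes and one center. If $q\le5K-2$, then $P$ has degree at most $2K-2$, so it vanishes on all $2K$ of these lines. Hence $P=0$ and the annihilator is zero. This proves (b).

For (c), repeat Step 3 for $\sum_kF_k\C[[\ell_k]]$, using only the $K$ oblique lines and their $\binom K2$ nodes. These nodes impose independent conditions in every degree at least $K-2$. The dimension of the truncated space is therefore at least $K(q+1)-\binom K2+\binom K2=K(q+1)$, which is the number of polynomials listed in (c).
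\end{proof}

The next lemma describes the elements of $T$ of high order. It uses the differential operator
\[
\Delta=\partial_s^K\,\partial_t^K\prod_{k=1}^K(\partial_t-b_k\partial_s).
\]

\begin{lemma}\label{lem:lowest}
For generic $\theta$, if $G\in T$ has order $q$ with $6K\le q\le N$, then $\Delta$ annihilates the lowest form of $G$.
\end{lemma}

\begin{proof}
Consider the $K\times K$ matrix with entries $\partial_t^iF_k(s,0)$, where $0\le i<K$. At $s=0$ and with all cumulants zero, it is a Vandermonde matrix in $\nu_1,\dots,\nu_K$. So for generic $\theta$ it is invertible over $\C[[s]]$. The module $\sum_kF_k\C[[s]]$ then has generators $G_0,\dots,G_{K-1}$ with $G_i\equiv t^i$ modulo $t^K$. Likewise, $\sum_kF_k\C[[t]]$ has generators $G_i'$ over $\C[[t]]$ with $G_i'\equiv s^i$ modulo $s^K$.

Every element of $T$ is a formal linear combination of the $K$ series $F_kt(\kappa_k^S)'(\ell_k)$ and of
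\begin{equation}\label{eq:gens}
s^jG_i\ \ (j\ge0),\qquad t^jG_i'\ \ (j\ge1),\qquad \ell_k^jF_k\ \ (j\ge2).
\end{equation}
The omitted series $F_k$ and $\ell_kF_k$ already lie in the span of the first two families. The series in (\ref{eq:gens}) have lowest forms $s^jt^i$, $s^it^j$ and $\ell_k^j$, respectively, where $i<K$. All these forms are annihilated by $\Delta$.

Put $q'=q-1$. The space $[T]_{q'}$ is spanned by the truncations of the $K$ series first mentioned and of the series in (\ref{eq:gens}) of order at most $q'$. Their total number is
\[
K+\Big\{K(q'+1)-\tbinom K2\Big\}+\Big\{Kq'-\tbinom K2\Big\}+K(q'-1)=d(q').
\]
By Lemma~\ref{lem:rank}(a), these truncations are linearly independent. Since $[G]_{q'}=0$, the expansion of $G$ involves only series in (\ref{eq:gens}) of order at least $q$. The lowest form of $G$ is thus a combination of their lowest forms.
\end{proof}

\subsection{Proof of Theorem \ref{thm:formula}}

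We use two standard facts about complex algebraic varieties.
\begin{itemize}
\item \emph{Generic smoothness} (Hartshorne, 1977, Corollary III.10.7). Let $\cV$ be the Zariski closure of the image of a polynomial map $m$ on an affine space. There is a dense Zariski open set $\cV^\circ$ of smooth points of $\cV$ such that, whenever $m(\theta)\in\cV^\circ$, the image of the differential of $m$ at $\theta$ is the tangent space of $\cV$ at $m(\theta)$.
\item A dominant map between irreducible varieties that is injective on a dense Zariski open set is birational (Harris, 1992, Proposition 7.16).
\end{itemize}

Apply the first fact to our moment map. Let $\Omega$ be a dense Zariski open set of parameters on which $m(\theta)\in\cV^\circ$, the weights are nonzero, the slopes are distinct and nonzero, and the conclusions of both lemmas hold. Suppose that $\theta,\widetilde\theta\in\Omega$ and $m(\theta)=m(\widetilde\theta)$.

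\emph{Step 1: the slopes agree.} The differentials of $m$ at $\theta$ and $\widetilde\theta$ have the same image. Take a class of $\widetilde\theta$, with series $\widetilde F$ and linear form $\widetilde\ell=s+\widetilde bt$. Differentiating with respect to its signal cumulant of order $6K$ gives
\begin{equation}\label{eq:contact}
[\widetilde F\,\widetilde\ell^{\,6K}]_N\in[T(\theta)]_N .
\end{equation}
By Lemma~\ref{lem:lowest}, $\Delta\widetilde\ell^{\,6K}=0$. This says that $\widetilde b^K\prod_k(\widetilde b-b_k)=0$, so $\widetilde b$ is one of the $b_k$. The slopes of $\widetilde\theta$ are distinct, so we may relabel its classes to have $\widetilde b_k=b_k$ for all $k$.

\emph{Step 2: the classes agree up to a function of $\ell_k$.} In the coordinates $(\ell_k,t)$, write
\[
\widetilde F_k/F_k=f_k(\ell_k)+tW_k,\qquad f_k(0)=1 .
\]
Suppose that $tW_k$ has a nonzero term of degree at most $2K$, and let $P$ be its lowest form. The series $\ell_k^{6K}f_k(\ell_k)F_k$ belongs to $T$. Subtracting it in (\ref{eq:contact}) shows that $\ell_k^{6K}P$, whose degree is at most $8K=N$, is the lowest form of an element of $T$. Hence $\Delta(\ell_k^{6K}P)=0$.

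We show that this is impossible. The factor $\partial_t-b_k\partial_s$ of $\Delta$ annihilates $\ell_k$. It does not annihilate $P$, which is a nonzero multiple of $t$. So it maps $\ell_k^{6K}P$ to a nonzero multiple of $\ell_k^{6K}$. Each of the other $3K-1$ factors is a derivation $\partial$ for which $\partial\ell_k$ is a nonzero constant. If $e\ge1$ and $\ell_k$ does not divide $Q$, then
\[
\partial(\ell_k^eQ)=\ell_k^{e-1}\{e(\partial\ell_k)Q+\ell_k\partial Q\},
\]
and $\ell_k$ does not divide the expression in braces. Each such factor therefore lowers the exact power of $\ell_k$ by one. As $6K>3K-1$, we get $\Delta(\ell_k^{6K}P)\ne0$, a contradiction. Consequently,
\[
[\widetilde F_k]_{2K}=[f_k(\ell_k)F_k]_{2K}.
\]

\emph{Step 3: the classes agree.} Equality of the moments now gives
\[
\Big[\sum_k\{\widetilde p_kf_k(\ell_k)-p_k\}F_k\Big]_{2K}=0 .
\]
By Lemma~\ref{lem:rank}(c), $\widetilde p_k=p_k$ and $[f_k]_{2K}=1$. Thus $[\widetilde F_k]_{2K}=[F_k]_{2K}$. Take logarithms. Since $s^j$, $t^j$ and $\ell_k^j$ are linearly independent for $j\ge2$, the means agree, and so do the signal and noise cumulants up to order $2K$.

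\emph{Step 4: the formula.} Call a real polynomial $\chi(\theta)$ \emph{admissible} if it is symmetric in the classes and involves only weights, slopes, means and cumulants up to order $2K$. By Steps 1--3, such a polynomial is constant on the fibers of $m$ in $\Omega$. The set $(m,\chi)(\Omega)$ contains a dense open subset of its Zariski closure, and it projects injectively and dominantly to $\cV$. By the second fact, $\chi$ is a rational function of $m$.

Hence, for any finite list of admissible polynomials, there are polynomials $B$ and $A_\chi$ such that $B\circ m\not\equiv0$ and
\begin{equation}\label{eq:identity}
B(m(\theta))\,\chi(\theta)=A_\chi(m(\theta)).
\end{equation}
This is an identity between polynomials, so it holds for \emph{every} $\theta$, including those outside $\Omega$. After multiplying by a further factor, we may assume that $B$ vanishes on $\cV\setminus\cV^\circ$. Multiplying by the polynomial with conjugate coefficients and taking real parts, we may also assume that $B$ and all $A_\chi$ are real.

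We put the following polynomials on the list:
\[
\chi_0=\prod_k(v_k+\alpha_k)(b_k^2v_k+\gamma_k),\qquad
\chi_1=\chi_0\psi,\qquad
\chi_2=\prod_kp_k\prod_{j<k}(b_j-b_k)^2,
\]
together with the coefficients in $z$ of
\begin{equation}\label{eq:interp}
\prod_k(z-b_k)\qquad\text{and}\qquad\sum_k\xi_k\prod_{j\ne k}(z-b_j).
\end{equation}
Here $\xi_k$ stands in turn for the weight, each mean, and each cumulant of order at most $2K$ of class $k$. Define
\[
H_K=B\,A_{\chi_0}A_{\chi_2},\qquad A_K=B\,A_{\chi_1}A_{\chi_2}.
\]

By (\ref{eq:identity}), $H_K\circ m=(B\circ m)^3\chi_0\chi_2$ and $A_K\circ m=(B\circ m)^3\chi_1\chi_2$. This proves (i) and (ii). Where $H_K\ne0$, the coefficients of both polynomials in (\ref{eq:interp}) are rational functions of the moments with nonzero denominator. The slopes are the simple roots of the first polynomial, and evaluating the second at $b_k$ recovers $\xi_k$. This proves (iii). Finally, a mixture with fewer lines is represented by a parameter with a zero weight. There $\chi_2=0$, which proves (iv). \qed

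\subsection{Proof of Theorem \ref{thm:lower}}

Here $N=5K-7\ge3$. Let all $K$ weights vary freely, and include the moment of order zero in $m$. Write $\psi=\sum_kp_k\rho_k^2$, where $\rho_k^2$ is the squared correlation of class $k$.

Suppose that, for generic $\theta$, the gradient of $\psi$ lies in the row space of the Jacobian of $m$. Then there is a polynomial $\phi$ of degree at most $N$ such that
\begin{equation}\label{eq:grad}
\partial\psi/\partial\theta_i=\langle\phi,\partial M_\theta/\partial\theta_i\rangle\quad\text{for every coordinate }\theta_i .
\end{equation}
The equations for the coordinates of the first $K-1$ classes do not involve class $K$. The truncations of the corresponding derivatives span the space $[T]_N$ of those $K-1$ classes. Since $N=5(K-1)-2$, Lemma~\ref{lem:rank}(b) shows that this space contains all polynomials of degree at most $N$. Thus the first $K-1$ classes determine $\phi$.

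Fix them at generic values. The equation in (\ref{eq:grad}) for $p_K$ reads $\rho_K^2=\langle\phi,F_K\rangle$, and it holds for generic parameters of class $K$. Its right side is a polynomial in those parameters, and its left side is not. This is a contradiction.

Hence, on a dense Zariski open set, the Jacobians of $m$ and $(m,\psi)$ have constant ranks that differ by one. Rescaling all weights by a common factor leaves these ranks unchanged, so the same is true for generic parameters with $\sum_kp_k=1$. At a real point of this set, the constant rank theorem gives a real curve along which $m$ is constant and $\psi$ is not. The weights still sum to one along the curve, because $m$ includes the moment of order zero. By Remark~\ref{rem:scope}, the points of the curve near $\theta$ are parameters of mixtures of noisy lines. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Write $m_0=m(\theta)$, $\Psi=A_K/H_K$, $u=\widehat m-m_0$ and $w=m(\widehat\theta)-m_0$. Definition~\ref{def:stat} gives
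\begin{equation}\label{eq:basic}
\|w\|\le2\|u\|+n^{-1}.
\end{equation}

We begin with the risk bound. Under its assumptions, $m_0$ ranges over a bounded set on which $|H_K|\ge\delta$. So there is a fixed radius such that, on the ball of that radius about $m_0$, we have $|H_K|\ge\delta/2$ and $\Psi$ is uniformly Lipschitz. If $m(\widehat\theta)$ lies in this ball, then $\psi(\widehat\theta)=\Psi(m(\widehat\theta))$ by Theorem~\ref{thm:formula}(ii). Otherwise the error is at most one. In both cases $|\RGM-\rGS|$ is at most a constant times $\|w\|$. The bound follows from (\ref{eq:basic}) and $\E\|u\|^2=\mathrm{tr}(\Gamma)/n$.

For the limit law, the construction of $H_K$ ensures that $m_0\in\cV^\circ$. The variety $\cV$ is defined over $\R$, so near $m_0$ its real points form a manifold. The tangent space of this manifold is the column space of $J(\theta)$. By the submersion theorem, $m(\Theta)$ contains a neighborhood of $m_0$ in the manifold. Hence the two sets coincide near $m_0$.

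Let $\Lambda=J(\theta)J(\theta)^+$ be the orthogonal projection onto the tangent space. Both $u$ and $w$ are $O_P(n^{-1/2})$. Thus $w=\Lambda w+O_P(n^{-1})$, and $m(\Theta)$ contains a point $m_0+\Lambda u+O_P(n^{-1})$. Comparing $m(\widehat\theta)$ with this point gives
\[
\|u-\Lambda u\|^2+\|\Lambda u-\Lambda w\|^2\le\|u-\Lambda u\|^2+O_P(n^{-3/2}).
\]
It follows that $w=\Lambda u+O_P(n^{-3/4})$. Since $0<\rGS<1$, the truncation is inactive with probability tending to one, and
\[
\RGM-\rGS=\nabla\Psi(m_0)\tran\Lambda u+o_P(n^{-1/2}).
\]
Differentiating $\psi=\Psi\circ m$ gives $\nabla\psi=J\tran\nabla\Psi$, so $g(\theta)=\Lambda\nabla\Psi(m_0)$. The central limit theorem for $u$ yields the stated limit. The same argument applies jointly to the analytic functions in Theorem~\ref{thm:formula}(iii).

Whenever $H_K(m(\widehat\theta))\ne0$, the vector $g(\widehat\theta)$ is likewise the projection of $\nabla\Psi(m(\widehat\theta))$ onto the tangent space at $m(\widehat\theta)$. This is a continuous function of $m(\widehat\theta)$. Therefore $g(\widehat\theta)\to g(\theta)$ in probability, even though $\widehat\theta$ itself need not converge. The law of large numbers then gives $\widehat\tau^2\to\tau^2$.

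Finally, $\partial\psi/\partial\alpha_1<0$, so $J\tran g=\nabla\psi\ne0$ and hence $g\ne0$. If $(X,Y)$ has a density, then $\Gamma$ is positive definite, and so $\tau>0$. \qed

\subsection{Proof of Corollary \ref{cor:inference}}

For (i), the quadratic form defining $\mathcal C_n$, evaluated at the true parameter, converges in distribution to $\chi^2_D$. This gives the coverage. Uniformly over all $\theta'$ satisfying the defining inequality, $\|m(\theta')-m_0\|=O_P(n^{-1/2})$. If the mixture is regular, then $\psi(\theta')=\Psi(m(\theta'))$ for all these $\theta'$ with probability tending to one. The local Lipschitz property of $\Psi$ bounds the diameter.

For (ii), the residual norm for $K'=K$ is $O_P(n^{-1/2})$. For $K'<K$, every fitted moment vector, restricted to order $8K$, comes from a $K$-class parameter with a zero weight. It therefore lies in the closed set $\{H_K=0\}$, which is at positive distance from $m_0$. The residual norm is thus bounded away from zero in probability. \qed

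\subsection{Proof of Proposition \ref{prop:slow}}

Fix an integer $r\ge2$. Choose a bounded function $h$, supported on $[-1,1]$, with $\int h=1$ and $\int x^jh(x)\,dx=0$ for $1\le j\le r$. Let $f_1$ and $f_2$ be the centered uniform densities with variances $2$ and $1$, and put $c=1/(20\|h\|_\infty)$. For small $\delta>0$, give the two classes the weighted signal densities
\[
\tfrac12f_1(x)+c\,h(x/\delta)\qquad\text{and}\qquad\tfrac12f_2(x)-c\,h(x/\delta).
\]
Call the resulting mixture $Q^\delta$, and let $Q^0$ be the unperturbed mixture. Both belong to $\mathcal Q$.

The perturbation changes the weights to $\frac12\pm c\delta$. It leaves the signal means and the products $p_kv_k$ unchanged. With $pv$ held fixed, the derivative of $p\,v^2/(1+v)^2$ with respect to $p$ is $v^2(v-1)/(1+v)^3$. This equals $4/27$ at $v=2$ and $0$ at $v=1$. Hence $\rGS$ changes by $4c\delta/27+O(\delta^2)$.

Let $\varphi$ be the standard bivariate Gaussian density. The densities of $Q^\delta$ and $Q^0$ differ by
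\[
c\int h(x/\delta)\,\big\{\varphi(\cdot-(x,x))-\varphi(\cdot-(x,-x))\big\}\,dx .
\]
Expand the expression in braces in $L^1$ about $x=0$. The constant term is zero, and the terms of degrees $1,\dots,r$ integrate to zero against $h(x/\delta)$. So the difference has $L^1$ norm $O(\delta^{r+2})$.

Take $\delta=c'n^{-1/(r+2)}$ with $c'$ small. The distributions of the two samples are then at total variation distance at most $1/2$. Le Cam's two-point bound shows that the minimax squared risk is at least a constant times $n^{-2/(r+2)}$. Since $r$ is arbitrary, the proposition follows. \qed

\end{document}
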